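\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Exploration in Random Walk Learning\\ from Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model travels over a network of $N$ nodes, each holding $n$ data points with convex losses, and is updated with one local subgradient per round. Importance sampling would favor the nodes with the most variable gradients, but these nodes are not known in advance. We determine what it costs to find them while learning.

Let $\sigma$ and $G$ be the averages over the nodes of the root-mean-square deviations and of the largest norms of the local gradients. For accuracy $\varepsilon$ on a domain of diameter $R$, put $S=\sigma R/\varepsilon$ and $X=GR/\varepsilon$. We prove that, up to universal constants,
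\[
S^2+N\min\{X,\ S^2,\ n^{1/3}X^{2/3},\ (nS)^{2/3}\}
\]
subgradients are necessary and sufficient. The first term is the cost of importance sampling with full knowledge, and the second is the price of exploration. The lower bound holds for all randomized algorithms.

When $n\ge\min\{X,S^2\}$, a walk attains this bound on every connected graph, with every hop counted. The minimax complexity then does not depend on the topology at all. For smaller datasets the bound is attained on graphs of bounded diameter. For exact local gradients, we also show that the price does not rise when the importance of the nodes varies with the model, under one growth condition at the optimum.
\end{abstract}

\section{Introduction}

\subsection{Overview and Motivation}

\IEEEPARstart{I}{n} random walk learning, a token carries the model from a node to a neighbor, and the node holding the token updates the model with its own data. When the data are heterogeneous, some nodes deserve more updates than others. Ayache, Dassari and El Rouayheb \cite{walk} asked how a walk can discover these nodes during training. They steer the walk with a sleeping bandit whose costs are the second moments of the local gradients.

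\vspace{1em}
\noindent{\bf What Remains Unknown.} The guarantee in \cite{walk} depends on the spectrum of the walk, and the exploration parameter of the bandit grows like $2^N$. It does not tell us how many rounds a walk needs before it competes with a sampler that knows the data. Nor does it tell us how much of the delay is caused by the graph and how much by ignorance. Bandit regret bounds cannot settle these questions, because an optimizer is not obliged to use unbiased gradient estimates.

\vspace{1em}
\noindent{\bf The Price of Exploration.} We study the optimization error directly, over all algorithms that move along edges, and find matching upper and lower bounds. For example, when $\sigma=G$, the rate of the fully informed sampler is attainable exactly when the budget reaches order
\begin{equation}\label{eq:burn}
N^{3/2}\min\{n,N\}^{1/2}
\end{equation}
subgradients. For large local datasets, learning where to go is so expensive that travel adds only a constant factor, even on a path.

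\subsection{Contribution}

\begin{itemize}
\item We determine the minimax number of subgradients needed when the importance of the nodes is unknown. The result covers all $N$, $n$, $\sigma$ and $G$, and has no logarithmic gap (Theorem~\ref{thm:main}).
\item For large datasets, we give a walk that is minimax optimal on every connected graph. Each node decides from its own observations how long to keep the token. The leading term contains no spectral quantity and is unaffected by constant offsets between the local gradients.
\item For small datasets, we give a different walk with the optimal exploration cost on every graph. We also show that in this regime the total number of rounds must depend on the graph.
\item For exact local gradients, we treat the moving benchmark that motivates \cite{walk}, where nodes are sampled in proportion to their gradient norms at the current model. Under a growth condition at the optimum, matching it costs $\Theta(NX^{2/3})$ additional subgradients, the same as matching a fixed distribution (Theorem~\ref{thm:moving}).
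\end{itemize}

\subsection{Prior Work}

\noindent{\bf Random Walk Learning.} Subgradient methods along a Markov chain were analyzed in \cite{johansson,duchi}, with the mixing time in the leading term. Weighted walks \cite{ayache} and walks with jumps \cite{liu} use importance weights supplied in advance. The token methods of \cite{mao,hendrikx,even} store corrections at the nodes, as our first algorithm does, and are analyzed for smooth losses. The lower bounds in \cite{duchi,even} concern sampling processes that the algorithm does not control.

\vspace{1em}
\noindent{\bf Adaptive Importance Sampling.} Sampling with known gradient bounds is studied in \cite{zhaozhang}. Bandit samplers \cite{namkoong,salehi,borsos} compete with a fixed distribution. In particular, Borsos, Krause and Levy \cite{borsos} obtain variance regret $\tilde O(G_{\max}^2N^{1/3}T^{2/3})$, where $G_{\max}$ bounds every gradient. When only the average bound $G$ is available, $G_{\max}$ can equal $NG$. Their regret then translates into $\tilde O(N^{7/4}X^{3/2})$ additional subgradients, whereas we need at most $O(NX)$. Guarantees against moving distributions rely on smoothness with decreasing step sizes \cite{elhanchi} or on a variation budget \cite{zhao}.

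\vspace{1em}
\noindent{\bf Finite-Sum Complexity.} The closest results concern other problem classes. A term $N\varepsilon^{-2/3}$ is optimal, up to logarithms, for minimizing the \emph{maximum} of $N$ losses \cite{carmon21,asi}. A similar term appears for sums of $(L_0,L_1)$-smooth functions with known constants \cite{rudomanov}. Our lower bound adapts the chain with randomly placed links from \cite{carmon21}, together with the constructions of \cite{nemirovski,woodworth,scaman}. The upper bounds in \cite{carmon21,asi,rudomanov} use sampling weights that are stable on small balls. Subgradient norms have no such stability, and our algorithms do without it.

\vspace{1em}
\noindent{\bf Borrowed Tools.} We use primal--dual sliding \cite{lan}, optimistic steps \cite{rakhlin}, clipping at the largest norm seen so far \cite{cutkosky}, Krasnosel'skii averaging \cite{bauschke}, and the local growth analysis of normalized subgradient steps \cite{grimmer}. Our third algorithm also draws on importance-aware updates \cite{karampatziakis} and on the damped extrapolation of \cite{carmon22}. All facts that we need about these tools are proved below.

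\subsection{Organization}

Section~\ref{sec:setup} gives the setup, and Section~\ref{sec:walk} defines the class of algorithms. Section~\ref{sec:sampling} describes the sampling benchmarks. Section~\ref{sec:results} presents the algorithms and the theorems, and Section~\ref{sec:outline} reduces the theorems to four propositions. The appendices prove these propositions.

\section{Setup}\label{sec:setup}

\subsection{Network Model.}
The network is a connected undirected graph $\mathcal G$ on the nodes $[N]$, $N\ge2$, with self-loops and diameter $\Delta$. A \emph{tour} is a depth-first traversal of a spanning tree. It reaches every node in fewer than $2N$ hops.

\subsection{Data Model.}
Node $i$ holds $n$ data points with convex losses $F_{ij}:\mathbb R^d\to\mathbb R$, $j\in[n]$. No smoothness is assumed. We write $f_{ij}=F_{ij}/N$ and $f_i=\frac1n\sum_jf_{ij}$, and we fix subgradients $g_{ij}(w)\in\partial f_{ij}(w)$. The symbol $g_i(w)$ denotes $g_{ij}(w)$ for a fresh uniform index $j$. Its mean $\bar g_i(w)$ lies in $\partial f_i(w)$.

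\subsection{Learning Objective.}
Let $\W\subset\mathbb R^d$ be compact and convex, with Euclidean diameter at most $R$ and projection $\Pi$. We minimize
\[
F(w)=\frac1{Nn}\sum_{i,j}F_{ij}(w)=\sum_{i=1}^Nf_i(w)
\]
over $\W$. Let $w^*$ be a minimizer. The \emph{error} of $w$ is $F(w)-F(w^*)$.

\subsection{Data Heterogeneity.}

\begin{defn}[Data Heterogeneity]\label{def:het}
Let $0<\sigma\le G$. An instance is $(\sigma,G)$-heterogeneous if there are numbers $\sigma_i,G_i\ge0$ and vectors $\mu_i$ with $\sum_i\sigma_i\le\sigma$ and $\sum_iG_i\le G$ such that, for all $i$ and all $w\in\W$,
\[
\frac1n\sum_j\|g_{ij}(w)-\mu_i\|^2\le\sigma_i^2,\qquad \max_j\|g_{ij}(w)\|\le G_i .
\]
\end{defn}

Since $f_{ij}=F_{ij}/N$, the parameters $\sigma$ and $G$ are \emph{averages} of the corresponding bounds for the original losses. Individual nodes may be far from these averages. With $\mu_i=0$, the quantity bounded by $\sigma_i^2$ is, up to normalization, the bandit cost of \cite{walk}. For a target accuracy $\varepsilon$ we write
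\begin{equation}\label{eq:gamma}
S=\frac{\sigma R}{\varepsilon},\qquad X=\frac{GR}{\varepsilon},\qquad
\Gamma=\min\{X,\ S^2,\ n^{1/3}X^{2/3},\ (nS)^{2/3}\}.
\end{equation}

\section{Random Walk Algorithms}\label{sec:walk}

A \emph{walk algorithm} knows $\mathcal G,n,\W,\sigma,G$ and $\varepsilon$, but not the $\sigma_i$, $G_i$ or $\mu_i$. In each round it moves along one edge, possibly a self-loop, and may make one \emph{query} at the node $i$ that it reaches. A query specifies $j\in[n]$ and $w\in\W$, and returns $f_{ij}(w)$ and $g_{ij}(w)$. All choices may depend on the entire history and on private randomness. In particular, every adaptive choice of transition probabilities is allowed.

Let $T^*$ be the smallest number of rounds within which some walk algorithm outputs a point of $\W$ with error at most $\varepsilon$, with probability at least $3/4$, on every instance of the class and in every dimension. Let $Q^*$ be defined in the same way when only queries are counted. Then $Q^*\le T^*$, and $Q^*$ does not depend on the graph.

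\section{Node Sampling Strategy}\label{sec:sampling}

Suppose that $\mu_i=0$ and that the $\sigma_i$ are known. Sampling node $i$ with probability $p_i\propto\sigma_i$ gives an unbiased estimate $g_i(w)/p_i$ with second moment at most $\sigma^2$. Projected SGD then needs $O(S^2)$ queries, however large $N$ is \cite{zhaozhang}. This is our first benchmark.

An initial pass over the data cannot replace this knowledge. A loss may vanish near the initial model and become steep only after progress has been made on another loss. The search for the important data then has to be repeated many times.

The second benchmark lets the distribution follow the model. For exact local gradients, that is $n=1$, sampling with $p_i\propto\|g_i(w)\|$ gives an estimate of norm $\sum_i\|g_i(w)\|$.

\begin{defn}[Moving Importance]\label{def:moving}
An instance with $n=1$ has moving importance $G$ at accuracy $\varepsilon$ if
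\[
\sup_{w\in\W}\sum_i\|g_i(w)\|\le G
\qquad\text{and}\qquad
\sum_i\max_{\|v\|\le\varepsilon/G}f_i(w^*+v)\le F(w^*)+\varepsilon .
\]
\end{defn}

Under the first condition, a sampler that sees all $N$ gradient norms for free at every step needs $O(X^2)$ queries. The second condition involves only the ball of radius $\varepsilon/G$ around one minimizer, and $\varepsilon/G$ is the length of a single step of that sampler. Both conditions hold if each $f_i$ is $G_i$-Lipschitz on $\mathbb R^d$ and $\sum_iG_i\le G$. They are much weaker than this. For instance, the losses $f_i(w)=G(w_i-0.8)_+$ on the unit ball satisfy them for $\varepsilon\le0.8G$, while $\sum_iG_i=NG$.

\section{Main Results}\label{sec:results}

\subsection{Algorithms}

We write $\clip(v,r)$ for the projection of $v$ onto the centered ball of radius $r$, and we interpret $r/0$ as $+\infty$.

Algorithm~\ref{alg:dwell} tours the graph and adapts the number $\tau$ of local steps taken at each node. Long stays pull the token $z$ toward the local optimum. To control this bias, the token is tied to an anchor $x_k$, and node $i$ feeds back the accumulated discrepancy $e_i$ between its query points and the anchors. The sum $\sum_i\lambda_i$ is collected during the preceding tour. The token carries a constant number of vectors, and each node stores one vector and two scalars between visits.

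\begin{algorithm}[ht]
\caption{Walk with Adaptive Dwell Times}\label{alg:dwell}
\begin{algorithmic}[1]
\STATE {\bf Input:} number of tours $K$; $\eta=R(2\sigma^2K/N+3G^2)^{-1/2}$; $B=2\eta G$.
\STATE {\bf Initialization:} $z=c\in\W$; $b_i=G/N$, $e_i=0$, $V_i=0$ for all $i$.
\FOR{$k=1$ {\bf to} $K$}
\STATE With $\lambda_i=b_ie_i/B$, set $x_k=\Pi(c+\eta\sum_i\lambda_i)$, $\bar x_k=\frac1k\sum_{l\le k}x_l$ and $c\gets x_k$.
\FOR{each node $i$ along a tour}
\STATE $\tau=\big\lceil\frac N\sigma\sqrt{(V_i+4b_i^2)/K}\,\big\rceil$, \ $m_i=b_i/(2G)$, \ $a=\eta/\tau$, \ $\kappa=m_i/\tau$. Sample $h=g_i(\bar x_k)$.
\FOR{$t=1$ {\bf to} $\tau$}
\STATE $y_t=\Pi\big((z+\kappa x_k-a(h+\lambda_i))/(1+\kappa)\big)$.
\STATE $d_t=\clip(g_i(y_t)-h,\,2b_i)$ and $z\gets y_t-ad_t$.
\ENDFOR
\STATE With $\bar y_i=\frac1\tau\sum_ty_t$, set $c\gets c+m_i(\bar y_i-x_k)$ and $e_i\gets\clip(e_i+\bar y_i-x_k,\,B)$.
\STATE $V_i\gets V_i+\frac1\tau\sum_t\|d_t\|^2$. Replace $b_i$ by the maximum of $b_i$ and the norms of the $\tau+1$ sampled subgradients.
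\ENDFOR
\ENDFOR
\STATE {\bf Output:} $\bar x_K$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:census} is meant for small datasets. A \emph{census} at $c$ is a tour that evaluates every $g_{ij}(c)$ and sets $b_i\gets\max\{b_i,\max_j\|g_{ij}(c)\|\}$. An unexpectedly large subgradient is then mixed with the subgradient of the same data point at $c$. The resulting error scales with the distance to $c$ rather than with $R$. Whenever the model moves too far from $c$, it is pulled halfway back, which keeps the number of censuses small.

\begin{algorithm}[ht]
\caption{Walk with Censuses}\label{alg:census}
\begin{algorithmic}[1]
\STATE {\bf Input:} $L=n^{1/3}X^{2/3}$, \ $M=\lceil S^2\rceil$, \ $D=R(n/X)^{1/3}$, \ $\gamma=R^2/(\varepsilon M)$.
\STATE {\bf Initialization:} $z=c\in\W$; $b_i=G/N$, $V_i=0$ for all $i$. Take a census at $c$.
\FOR{$t=1$ {\bf to} $M$}
\STATE Set $z_t=z$, \ $q_i=b_i/G+\sigma^{-1}\sqrt{V_i/L}$ and $p_i=q_i/\sum_lq_l$.
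\STATE Draw $i\sim p$ and a uniform $j\in[n]$. Walk to $i$ and set $\theta=\min\{1,b_i/\|g_{ij}(z_t)\|\}$.
\STATE $\hat g=\theta g_{ij}(z_t)+(1-\theta)g_{ij}(c)$ and $z\gets\Pi(z_t-\gamma\hat g/p_i)$.
\STATE\label{line:explore} With probability $L/M$, make a tour. At each node $l$, sample $g=g_l(z_t)$, add $\min\{\|g\|,b_l\}^2$ to $V_l$, and set $b_l\gets\max\{b_l,\|g\|\}$.
\STATE If $\|z-c\|>D$, set $c\gets(c+z)/2$ and $z\gets c$, and take a census at $c$.
\ENDFOR
\STATE {\bf Output:} $\frac1M\sum_tz_t$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:moving} handles moving importance. It measures the gradient norms at a forecast $\tilde x$ of the averaged model, and it splits each importance-weighted update into steps of length at most $\rho$. In Algorithms~\ref{alg:census} and~\ref{alg:moving}, the token also carries the $N$ sampling weights.

\begin{algorithm}[ht]
\caption{Walk for Moving Importance}\label{alg:moving}
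\begin{algorithmic}[1]
\STATE {\bf Input:} integer $K\ge1$; $\rho=RK^{-3/2}$, \ $M=K^3$, \ $m=K^2$, \ $D=R/\sqrt K$, \ $\gamma=\rho/(24G)$.
\STATE {\bf Initialization:} $c\in\W$, $t=0$, $Z=0$.
\WHILE{$t<M$}
\STATE Set $\tilde x=(Z+mc)/(t+m)$ and $z\gets c$. Make a tour to compute $p_i\propto\|g_i(\tilde x)\|+G/N$.
\REPEAT
\STATE $Z\gets Z+z$, \ $t\gets t+1$. Draw $i\sim p$, walk to $i$, and set $h=\gamma/p_i$.
\STATE\label{line:visit} While $h>0$: set $a=\min\{h,\rho/\|g_i(z)\|\}$, \ $z\gets\Pi(z-ag_i(z))$, \ $h\gets h-a$.
\UNTIL{this loop has run $m$ times, or $\|z-c\|>D$, or $t=M$}
\STATE $c\gets(c+z)/2$.
\ENDWHILE
\STATE {\bf Output:} $Z/M$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantees}

All constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

\begin{theorem}\label{thm:main}
Consider $(\sigma,G)$-heterogeneous instances, with $S\ge50$ and $\Gamma$ as in \eqref{eq:gamma}.
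\begin{enumerate}
\item For all $N$ and $n$,
\[
Q^*=\Theta(S^2+N\Gamma).
\]
\item If $n\ge\min\{X,S^2\}$, then on every connected graph
\[
T^*=\Theta\big(S^2+N\min\{X,S^2\}\big).
\]
\item For every $n$ and every connected graph, $T^*=\Omega(S^2+N\Gamma+\Delta S)$ and $T^*=O(\Delta S^2+N\Gamma)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:moving}
For instances with moving importance $G$ and $X\ge50$,
\[
Q^*=\Theta(X^2+NX^{2/3})\qquad\text{and}\qquad T^*=O(\Delta X^2+NX^{2/3}).
\]
\end{theorem}

Both theorems determine $T^*$ on graphs of bounded diameter, such as networks in which a server can relay the token. On expanders they determine it within a factor $O(\log N)$.

For $\sigma=G$ we have $\Gamma=\min\{X,n^{1/3}X^{2/3}\}$, and solving $X^2\ge N\Gamma$ gives the threshold \eqref{eq:burn}. If moreover $n=1$, then $T^*=\Theta(X^2+NX^{2/3})$ on the complete graph. On the path, part~3 and Proposition~\ref{prop:dwell} give $T^*=\Theta(X^2+NX)$. Thus part~2 cannot hold without a condition on $n$.

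We do not determine $T^*$ in general for small datasets on graphs of unbounded diameter. We also do not know whether Theorem~\ref{thm:moving} holds without the second condition of Definition~\ref{def:moving}.

\section{Proof Outline}\label{sec:outline}

The theorems follow from three upper bounds, one reduction and one lower bound.

\begin{prop}[Every Graph]\label{prop:dwell}
Consider a $(\sigma,G)$-heterogeneous instance with any $n$.
\begin{enumerate}
\item If $K\ge G^2/\sigma^2$, Algorithm~\ref{alg:dwell} uses at most $10NK$ rounds in expectation, and
\[
\E[F(\bar x_K)-F(w^*)]\le\frac{3\sigma R}{\sqrt{NK}}+\frac{7GR}{K}.
\]
\item For every $K\ge1$, some walk algorithm has expected error at most $2\sigma R/\sqrt K$ after $3N(K+1)$ rounds.
\end{enumerate}
\end{prop}

\begin{lemma}[Centering]\label{lem:center}
After $O(Nn)$ rounds, a $(\sigma,G)$-heterogeneous instance can be replaced, without increasing the error, by a $(4\sigma,\,4\min\{G,\sigma\sqrt n\})$-heterogeneous instance in which all $\mu_i=0$.
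\end{lemma}

\begin{prop}[Small Datasets]\label{prop:census}
Suppose that all $\mu_i=0$ and $n\le X\le S\sqrt n$. Algorithm~\ref{alg:census} has expected error at most $15\varepsilon$. In expectation it uses $O(S^2+NL)$ queries and $O(\Delta S^2+NL)$ rounds, where $L=n^{1/3}X^{2/3}$.
\end{prop}

\begin{prop}[Moving Importance]\label{prop:moving}
Suppose that Definition~\ref{def:moving} holds and $\rho=RK^{-3/2}\le\varepsilon/G$. Algorithm~\ref{alg:moving} has expected error at most $27G\rho$. In expectation it uses $O(K^3+NK)$ queries and $O(\Delta K^3+NK)$ rounds.
\end{prop}

\begin{prop}[Lower Bound]\label{prop:lower}
If $S\ge50$, then $Q^*=\Omega(S^2+N\Gamma)$ and $T^*=\Omega(\Delta S)$. This holds already for instances with all $\mu_i=0$ in which each $f_{ij}$ is $G_i$-Lipschitz on $\mathbb R^d$.
\end{prop}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:moving}]
Proposition~\ref{prop:lower} gives the lower bounds. For Theorem~\ref{thm:moving} we apply it with $n=1$ and $\sigma=G$.

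For the upper bounds, it suffices to reach expected error $\varepsilon/8$ at the stated expected cost. By Markov's inequality, stopping at eight times that cost gives success probability at least $3/4$.

Suppose that $n\ge\min\{X,S^2\}$. The last two terms of $\Gamma$ are weighted geometric means of $n$, $X$ and $S^2$, so $\Gamma=\min\{X,S^2\}$. If $X\le S^2$, then $G^2/\sigma^2=X^2/S^2\le X$, and we use part~1 of Proposition~\ref{prop:dwell} with $K$ a large multiple of $\lceil S^2/N+X\rceil$. If $X>S^2$, we use part~2 with $K=O(S^2)$.

Suppose that $n<\min\{X,S^2\}$. Then $Y=\min\{X,S\sqrt n\}$ satisfies $n\le Y\le\min\{X,S^2\}$, so $\Gamma=n^{1/3}Y^{2/3}\ge n$. We apply Lemma~\ref{lem:center} and then Proposition~\ref{prop:census} at accuracy $\varepsilon/120$. This replaces $(S,X)$ by $(480S,480Y)$, which satisfies the hypothesis of that proposition.

For Theorem~\ref{thm:moving}, we use Proposition~\ref{prop:moving} with $K=\lceil(216X)^{2/3}\rceil$.
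\end{proof}

\appendices

\section{Common Facts}

Let $U(w)=\frac12\|w-w^*\|^2$. For all $y$ and $z$,
\begin{equation}\label{eq:three}
\ip{y-z}{w^*-y}=U(z)-U(y)-\tfrac12\|y-z\|^2.
\end{equation}
Since $\Pi$ is nonexpansive, for all $z$ and $v$,
\begin{equation}\label{eq:sgd}
U(z)-U(\Pi(z-v))\ge\ip{v}{z-w^*}-\tfrac12\|v\|^2.
\end{equation}
For $v_k\ge0$, with $0/0=0$, summing $v/\sqrt{V+v}\le2(\sqrt{V+v}-\sqrt V)$ gives
\begin{equation}\label{eq:root}
\sum_k\frac{v_k}{\sqrt{v_1+\dots+v_k}}\le2\Big(\sum_kv_k\Big)^{1/2}.
\end{equation}

In Algorithms~\ref{alg:dwell} and~\ref{alg:census}, $b_i$ is nondecreasing and stays in $[G/N,\,G/N+G_i]$. Hence $\sum_ib_i\le2G$, and the increments of all the $b_i$ over a run add up to at most $G$. Each algorithm makes a bounded number of random choices from finite sets, so all expectations below are finite sums.

\begin{lemma}[Midpoint Restarts]\label{lem:mid}
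Let $c_1\in\W$ and $c_{k+1}=(c_k+z'_k)/2$ for finitely many points $z'_k$. Let $J$ be the number of $k$ with $\|z'_k-c_k\|>D$. Then
\[
\sum_k\big(U(c_k)-U(z'_k)\big)\le R^2-\tfrac14D^2J.
\]
\end{lemma}

\begin{proof}
By the parallelogram law,
$U(c_k)-U(z'_k)=2\big(U(c_k)-U(c_{k+1})\big)-\frac14\|z'_k-c_k\|^2$.
Sum over $k$ and use $2U(c_1)\le R^2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:dwell}}

Fix a tour $k$ and write $x=x_k$. Unless stated otherwise, $b_i,e_i,V_i,\lambda_i$ denote the values at the start of this tour. Let $\delta_{ik}$ and $v_{ik}$ be the increments of $b_i$ and $V_i$ in the tour, and let $\tau_{ik}$ be the dwell time at node $i$.

\vspace{0.5em}
\noindent{\bf One Local Step.} The projection that defines $y=y_t$ gives
\[
\ip{a(h+\lambda_i)+\kappa(y-x)+(y-z)}{w^*-y}\ge0 .
\]
The new token $z^+=y-ad_t$ satisfies $a\ip{d_t}{y-w^*}=U(y)-U(z^+)+\frac{a^2}2\|d_t\|^2$. Combining these with \eqref{eq:three},
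\begin{equation}\label{eq:local}
a\ip{h+d_t+\lambda_i}{y-w^*}+\kappa\Big(U(y)-U(x)+\tfrac12\|y-x\|^2\Big)\le U(z)-U(z^+)+\tfrac{a^2}2\|d_t\|^2 .
\end{equation}
Let $g$ be the subgradient sampled at $y$. Both $g$ and $h$ have norm at most $b_i+\delta_{ik}$, so clipping changes $g-h$ by at most $2\delta_{ik}$. Therefore
\[
\ip{h+d_t}{y-w^*}\ge f_i(y)-f_i(w^*)-2R\delta_{ik}+\ip{g-\bar g_i(y)}{y-w^*}.
\]
The last term has conditional mean zero, and its weight $a$ is fixed before $g$ is drawn.

\vspace{0.5em}
\noindent{\bf One Tour.} Let $c_k$ be the value of $c$ before tour $k$ begins. The definition of $x$ and \eqref{eq:three} give
\[
-\eta\sum_i\ip{\lambda_i}{x-w^*}\le U(c_k)-U(x).
\]
Since $\sum_im_i\le1$, the point $c_{k+1}=x+\sum_im_i(\bar y_i-x)$ is a convex combination of $x$ and the $\bar y_i$. Thus
\[
U(c_{k+1})-U(x)\le\sum_im_i\big(U(\bar y_i)-U(x)\big).
\]
Sum \eqref{eq:local} over each visit, use Jensen's inequality to pass from the $y_t$ to $\bar y_i$, sum over the nodes, and add the last two displays. The values of $U$ at the token and at $c_k$ telescope over the tours, and each starts at no more than $R^2/2$. Divide by $\eta$ and note that $m_i/\eta=b_i/B$. With
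\[
H_{ik}=f_i(\bar y_i)+\ip{\lambda_i}{\bar y_i-x_k}+\frac{b_i}{2B}\|\bar y_i-x_k\|^2,
\]
we obtain
\begin{equation}\label{eq:primal}
\E\sum_{i,k}H_{ik}-KF(w^*)\le\frac{R^2}\eta+2RG+\frac\eta2\,\E\sum_{i,k}\frac{v_{ik}}{\tau_{ik}} .
\end{equation}

\vspace{0.5em}
\noindent{\bf From Local Points to the Output.} Let $e_i^+$ and $b_i^+$ be the values after tour $k$. Define $P_{i0}=0$ and
\[
P_{ik}=kf_i(\bar x_k+e_i^+/k)+\frac{b_i^+}{2B}\|e_i^+\|^2 .
\]
Put $e'=e_i+\bar y_i-x_k$ and $s=(\|e'\|-B)_+$. Then $s\le R$, because $\|e_i\|\le B$. By convexity,
\[
kf_i(\bar x_k+e'/k)\le(k-1)f_i\big(\bar x_{k-1}+e_i/(k-1)\big)+f_i(\bar y_i),
\]
where the first term on the right is absent for $k=1$.

Next, $e_i^+=(1-\theta)e'$ with $\theta\in[0,1]$ and $\theta\|e'\|=s$. Convexity and the subgradient inequality at $\bar x_k$ give
\[
kf_i(\bar x_k+e_i^+/k)\le(1-\theta)kf_i(\bar x_k+e'/k)+\theta kf_i(\bar x_k)\le kf_i(\bar x_k+e'/k)+s\|\bar g_i(\bar x_k)\| .
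\]
Moreover $\|e_i^+\|^2\le\|e'\|^2-2Bs$. Expanding $\|e'\|^2$, we conclude that
\[
P_{ik}-P_{i,k-1}\le H_{ik}+R\big(\|\bar g_i(\bar x_k)\|-b_i\big)_++\tfrac B2\delta_{ik}.
\]
The sample $h$ has conditional mean $\bar g_i(\bar x_k)$, and $\delta_{ik}\ge(\|h\|-b_i)_+$. By Jensen's inequality, the middle term has expectation at most $R\,\E\delta_{ik}$. Finally, $P_{iK}\ge Kf_i(\bar x_K)-G_iB$. Summing over $i$ and $k$ and using \eqref{eq:primal},
\begin{equation}\label{eq:almost}
K\,\E[F(\bar x_K)-F(w^*)]\le\frac{R^2}\eta+3RG+3\eta G^2+\frac\eta2\,\E\sum_{i,k}\frac{v_{ik}}{\tau_{ik}} .
\end{equation}

\vspace{0.5em}
\noindent{\bf Dwell Times.} We have $\|d_t\|^2\le2\|g-\mu_i\|^2+2\|h-\mu_i\|^2$, and $\tau_{ik}$ is fixed before these samples are drawn. Hence $\E v_{ik}\le4\sigma_i^2$. The final values $V_i^{\rm f}$ therefore satisfy $\sum_i\E\sqrt{V_i^{\rm f}}\le2\sigma\sqrt K$.

Since $v_{ik}\le4b_i^2$, we have $\tau_{ik}\ge\frac N\sigma\sqrt{(V_i+v_{ik})/K}$. By \eqref{eq:root},
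\[
\E\sum_{i,k}\frac{v_{ik}}{\tau_{ik}}\le\frac{2\sigma\sqrt K}N\sum_i\E\sqrt{V_i^{\rm f}}\le\frac{4\sigma^2K}N .
\]
With our choice of $\eta$, the right side of \eqref{eq:almost} is at most $2R\sqrt{2\sigma^2K/N+3G^2}+3RG$. This gives the error bound. In each tour,
\[
\E\sum_i\tau_{ik}\le N+\frac N{\sigma\sqrt K}\big(2\sigma\sqrt K+4G\big)\le7N .
\]
The samples $h$ and the hops take at most $3N$ further rounds. This proves part~1.

\vspace{0.5em}
\noindent{\bf Part 2.} Choose $c_1\in\W$, let $h_0=\sum_ig_i(c_1)$, and iterate
\[
x_k=\Pi(c_k-\eta h_{k-1}),\qquad h_k=\sum_ig_i(x_k),\qquad c_{k+1}=x_k-\eta(h_k-h_{k-1}).
\]
Each $h_k$ takes at most $3N$ rounds. The computation leading to \eqref{eq:local}, with $\kappa=0$ and $\lambda_i=0$, gives
\[
\eta\ip{h_k}{x_k-w^*}\le U(c_k)-U(c_{k+1})+\tfrac{\eta^2}2\|h_k-h_{k-1}\|^2.
\]
By Minkowski's inequality, $\E\|h_k-\sum_i\mu_i\|^2\le\sigma^2$. So the average of $x_1,\dots,x_K$ has expected error at most $R^2/(2\eta K)+2\eta\sigma^2$. Take $\eta=R/(2\sigma\sqrt K)$.\hfill$\square$

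\section{Proofs of Lemma~\ref{lem:center} and Proposition~\ref{prop:census}}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Fix $w_0\in\W$. In one tour, compute $h_i=\bar g_i(w_0)$ and $h=\sum_ih_i$. Then $\|h_i-\mu_i\|\le\sigma_i$ and $\|h_i\|\le G_i$.

On $\W$, the subgradients $g_{ij}-h_i$ of $\tilde f_{ij}=f_{ij}-\ip{h_i}{\cdot}$ have root mean square at most $2\sigma_i$. Each of them therefore has norm at most $2\min\{G_i,\sigma_i\sqrt n\}$. It also follows that $\tilde F=F-\ip h\cdot$ is $2\sigma$-Lipschitz on $\W$. The function
\[
\psi(w)=\min_{y\in\W}\big\{\ip hy+2\sigma\|y-w\|\big\}
\]
is known, convex and $2\sigma$-Lipschitz. Add it to each loss $\tilde f_{1j}$ of node~1. The new instance has the claimed parameters, and each of its queries costs one original query.

The new objective satisfies $\tilde F+\psi\le F$ on $\W$, so its minimum is at most $F(w^*)$. If $y$ attains $\psi(w)$ for some $w\in\W$, then $F(y)\le\tilde F(w)+\psi(w)$. Hence the error of $y$ in the original instance is at most the error of $w$ in the new one.
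\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:census}]
The hypothesis gives $G^2/\sigma^2\le n\le L\le S^2$. In particular, $\pi=L/M$ is at most $1$. Let $\E_t$ denote expectation given the history before step $t$, and let $b_i,V_i,q_i$ be the values at that moment.

\vspace{0.5em}
\noindent{\bf Bias.} Write $f=f_{ij}$, $g=g_{ij}(z_t)$ and $g^\circ=g_{ij}(c)$. The census ensures that $\|g^\circ\|\le b_i$, and the restart rule ensures that $\|z_t-c\|\le D$. Convexity gives $\ip g{z_t-w^*}\ge f(z_t)-f(w^*)$ and
\[
\ip{g^\circ}{z_t-w^*}\ge f(c)-f(w^*)+\ip{g^\circ}{z_t-c}\ge f(z_t)-f(w^*)-\|g-g^\circ\|D .
\]
If $\theta<1$, then $\|g\|>b_i$ and $(1-\theta)\|g-g^\circ\|\le2(\|g\|-b_i)$. Consequently
\[
\E_t\ip{\hat g/p_i}{z_t-w^*}\ge F(z_t)-F(w^*)-2D\beta_t,
\qquad\text{where }\ \beta_t=\frac1n\sum_{i,j}\big(\|g_{ij}(z_t)\|-b_i\big)_+ .
\]
Line~\ref{line:explore} increases $\sum_ib_i$ by $\pi\beta_t$ in conditional expectation. The total increase is at most $G$, so $\E\sum_t\beta_t\le G/\pi$.

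\vspace{0.5em}
\noindent{\bf Variance.} Let $v_{it}$ be the increment of $V_i$ in step $t$. Then
\[
\E_tv_{it}=\frac\pi n\sum_j\min\{\|g_{ij}(z_t)\|,b_i\}^2\le\pi\sigma_i^2 .
\]
The final values therefore satisfy $\E V_i^{\rm f}\le L\sigma_i^2$. By Minkowski's inequality, $\zeta=\sigma^{-1}\sum_i\sqrt{V_i^{\rm f}/L}$ has $\E\zeta^2\le1$. At all times $\sum_lq_l\le2+\zeta$.

Since $v_{it}\le b_i^2$ and $G^2\le L\sigma^2$, we have $V_i+v_{it}\le L\sigma^2q_i^2$. Hence \eqref{eq:root} gives $\sum_{t,i}v_{it}/q_i\le2\sigma^2L\zeta$. Using $\|\hat g\|\le2\min\{\|g\|,b_i\}$,
\[
\E\sum_t\|\hat g/p_i\|^2\le\frac4\pi\,\E\sum_{t,i}\frac{v_{it}}{q_i}\sum_lq_l
\le\frac{8\sigma^2L}\pi\,\E[\zeta(2+\zeta)]\le24\sigma^2M .
\]

\vspace{0.5em}
\noindent{\bf Error and Cost.} Let $J$ be the number of restarts. Sum \eqref{eq:sgd} over the steps. The left sides telescope between restarts, so Lemma~\ref{lem:mid} applies and gives
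\[
\gamma\,\E\sum_t\big(F(z_t)-F(w^*)\big)+\frac{D^2}4\E J\le R^2+\frac{2\gamma MDG}L+12\gamma^2\sigma^2M\le15R^2 .
\]
Here we used $\gamma M=R^2/\varepsilon$, $DG/L=\varepsilon$ and $M\ge S^2$. Both terms on the left are nonnegative. So the expected error of the average is at most $15\varepsilon$, and $\E J\le60(X/n)^{2/3}$.

The $J+1$ censuses take at most $3Nn$ rounds each, which is $O(NL)$ in expectation. Line~\ref{line:explore} takes at most $3NL$ rounds in expectation. Apart from these, each step uses two queries and at most $\Delta$ hops.
\end{proof}

\section{Proof of Proposition~\ref{prop:moving}}

Let $f_i^+=\max_{\|v\|\le\rho}f_i(w^*+v)$. This maximum is a convex function of the radius. Definition~\ref{def:moving} and $\rho\le\varepsilon/G$ therefore give
\begin{equation}\label{eq:growth}
\sum_if_i^+\le F(w^*)+G\rho .
\end{equation}
For a convex $f$, let $f^{[\beta]}(z)=\inf_y\{f(y)+\beta\|y-z\|\}$. This function is finite and convex whenever $f$ has a subgradient of norm at most $\beta$ at some point. We call one execution of line~\ref{line:visit} a \emph{visit}, and one iteration of the outer loop a \emph{phase}.

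The first lemma shows that a long visit pays for its own queries.

\begin{lemma}[One Visit]\label{lem:visit}
Suppose that a visit to $i$ starts at $z\in\W$ with weight $h$, makes $q$ queries, and ends at $z'$. With $\beta=\rho/(4h)$,
\[
h\big(f_i^{[\beta]}(z)-f_i^+\big)+\tfrac14\rho^2(q-1)\le U(z)-U(z').
\]
\end{lemma}

\begin{proof}
Consider a step from $y$ with subgradient $g$ and weight $a$, and let $s=a\|g\|\le\rho$. Maximizing the subgradient inequality over the ball around $w^*$ gives $f_i^+\ge f_i(y)+\ip g{w^*-y}+\rho\|g\|$. By \eqref{eq:sgd}, the step decreases $U$ by at least
\[
a\big(f_i(y)-f_i^+\big)+\rho s-\tfrac12s^2\ge a\big(f_i(y)-f_i^+\big)+\tfrac12\rho s .
\]
Let $\ell$ be the sum of the numbers $s$ over the visit. Every query point is within $\ell$ of $z$, so $f_i(y)\ge f_i^{[\beta]}(z)-\beta\ell$. The weights sum to $h$, so the total decrease is at least $h(f_i^{[\beta]}(z)-f_i^+)+\rho\ell/4$. Every step except possibly the last has $s=\rho$, so $\ell\ge\rho(q-1)$.
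\end{proof}

The second lemma shows that one subgradient, taken at the forecast, controls a whole phase. Let $B=2mD=2M\rho$. For a convex $f:\mathbb R^d\to\mathbb R$, define $\Psi_f(0,0)=0$ and
\[
\Psi_f(t,Z)=\min_{\|e\|\le B}t\,f\Big(\frac{Z+e}t\Big)\qquad(t>0).
\]

\begin{lemma}[One Phase]\label{lem:phase}
Let $t>0$ or $(t,Z)=(0,0)$. Let $g$ be a subgradient of $f$ at $(Z+mc)/(t+m)$, and let $\beta\ge3\|g\|$. If $\|\bar z-c\|\le D$ and $0<m'\le m$, then
\[
\Psi_f(t+m',Z+m'\bar z)\le\Psi_f(t,Z)+m'f^{[\beta]}(\bar z).
\]
\end{lemma}

\begin{proof}
The perspective $(t,Y)\mapsto tf(Y/t)$, extended by $0$ at $(0,0)$, is convex. Hence $\Psi_f$ is convex, and it suffices to treat $m'=m$. Put
\[
\varphi(e)=(t+m)f\Big(\frac{Z+m\bar z+e}{t+m}\Big).
\]
Let $e$ attain $\Psi_f(t,Z)$, with $e=0$ if $t=0$. Fix any $y$ and let $e'=e+m(y-\bar z)$. By convexity, $\varphi(e')\le\Psi_f(t,Z)+mf(y)$. Also $s=(\|e'\|-B)_+\le m\|y-\bar z\|$.

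The vector $e_0=m(c-\bar z)$ has norm at most $B/2$, and $g\in\partial\varphi(e_0)$. For $\theta=s/(s+B/2)$, the vector $e''=(1-\theta)e'+\theta e_0$ has norm at most $(1-\theta)(B+s)+\theta B/2=B$. Furthermore,
\[
\varphi(e'')-\varphi(e')\le\theta\big(\varphi(e_0)-\varphi(e')\big)\le\theta\|g\|\big(\tfrac32B+s\big)\le3\|g\|s .
\]
Thus $\Psi_f(t+m,Z+m\bar z)\le\Psi_f(t,Z)+m\big(f(y)+\beta\|y-\bar z\|\big)$. Take the infimum over $y$.
\end{proof}

We now prove the proposition. In each phase $p_i\ge\|g_i(\tilde x)\|/(2G)$. A visit to $i$ has weight $\gamma/p_i$, so its parameter in Lemma~\ref{lem:visit} is
\[
\beta_i=\frac{\rho p_i}{4\gamma}=6Gp_i\ge3\|g_i(\tilde x)\|.
\]
Let $z_t$ be the starting point of visit $t$. Let $\Phi_t=\sum_if_i^{[\beta_i]}(z_t)$, where the $\beta_i$ are those of the phase that contains this visit.

The starting points of a phase lie within $D$ of its center $c$. Apply Lemma~\ref{lem:phase} to their average, use Jensen's inequality, and sum over the phases and nodes. For the output $\hat w$ this gives
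\begin{equation}\label{eq:phi}
\sum_{t=1}^M\Phi_t\ge\sum_i\Psi_{f_i}(M,M\hat w)\ge MF(\hat w)-B\sum_i\|g_i(\hat w)\|\ge M\big(F(\hat w)-2G\rho\big).
\end{equation}

Given the past, the first term in Lemma~\ref{lem:visit} has expectation $\gamma(\Phi_t-\sum_if_i^+)$. Let $q_{\rm tot}$ be the number of queries in all visits, and let $J$ be the number of phases that end with $\|z-c\|>D$. Summing Lemma~\ref{lem:visit} and using Lemma~\ref{lem:mid}, \eqref{eq:growth} and \eqref{eq:phi}, we get
\[
\gamma M\,\E[F(\hat w)-F(w^*)]+\frac{\rho^2}4\E[q_{\rm tot}-M]+\frac{D^2}4\E J\le R^2+3\gamma MG\rho=\frac98R^2 .
\]
All three terms are nonnegative, and $\gamma M=R^2/(24G\rho)$. Hence the expected error is at most $27G\rho$, while $\E q_{\rm tot}\le5.5K^3$ and $\E J\le4.5K$. There are at most $K+J+1$ phases, each with one tour. Reaching the node of a visit takes at most $\Delta$ hops.\hfill$\square$

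\section{Proof of Proposition~\ref{prop:lower}}

By rescaling, let $R=2$ and let $\W$ be the unit ball. Fix an integer $K\ge1$, and draw orthonormal vectors $a_1,\dots,a_K\in\mathbb R^d$ uniformly at random. Write $x_l=\ip{a_l}w$ for $l\in[K]$, and set $x_0=K^{-1/2}$ and $\delta=\frac12K^{-3/2}$. We use two families of convex pieces,
\[
\phi_l(w)=(x_{l-1}-x_l-\delta)_+\qquad\text{and}\qquad\chi_l(w)=-x_l-l\delta .
\]
At $w^\circ=K^{-1/2}\sum_la_l\in\W$, all the $\phi_l$ vanish and $\max_l\chi_l\le-K^{-1/2}$. In contrast, if $|x_K|\le\delta/4$, then
\begin{equation}\label{eq:gap}
\sum_l\phi_l(w)\ge x_0-x_K-K\delta\ge\frac1{4\sqrt K},\qquad\max_l\chi_l(w)\ge-\frac5{8\sqrt K}.
\end{equation}

In each construction below, piece $l$ is owned by a set $I_l$ of data points, chosen independently of the vectors. The loss of a data point is a multiple of the sum of its pieces $\phi_l$, or of the maximum of its pieces $\chi_l$. A data point that owns no piece has loss zero. We use the subgradient $0$ for $\phi_l$ wherever $\phi_l=0$, and the gradient of the first maximal piece for a maximum.

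\vspace{0.5em}
\noindent{\bf Hiding the Vectors.} Fix an algorithm that makes at most $T$ queries. We define an \emph{ideal run} with a level $\ell$, initially $0$. At level $\ell<K$, a query is answered as if only the pieces $1,\dots,\ell+1$ existed. If the queried data point belongs to $I_{\ell+1}$, the level then increases by one. At level $K$, queries are answered truthfully.

\begin{lemma}\label{lem:hide}
Suppose that the ideal run ends below level $K$ with probability at least $3/4$. If $d$ is large enough, the output of the real run satisfies $|x_K|\le\delta/4$ with probability at least $5/8$.
\end{lemma}

\begin{proof}
Consider the at most $T+1$ points issued in the ideal run, counting the output. The event that the $t$-th point is issued at level $\ell$ is determined by the random seed, the sets $I_l$, and $a_1,\dots,a_\ell$. On this event, the point itself is determined by the same data.

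Given these data, each $a_l$ with $l>\ell$ is uniform on the unit sphere of a subspace of dimension $d-\ell$. By Chebyshev's inequality, $|x_l|>\delta/4$ has conditional probability at most $16/((d-K)\delta^2)$. Take a union bound over $t$ and $l$. For large $d$, with probability at least $7/8$, every point issued at a level $\ell$ has $|x_l|\le\delta/4$ for all $l>\ell$.

Near such a point, $\phi_l=0$ and $\chi_l<\chi_{\ell+1}$ for every $l\ge\ell+2$. The ideal and real answers therefore agree, and by induction the two runs coincide.
\end{proof}

Suppose that the hypothesis of Lemma~\ref{lem:hide} holds and that \eqref{eq:gap} forces an error above $\varepsilon$. Then the algorithm fails with probability at least $5/8$ on the random instance, and hence on some fixed instance. We apply this three times.

\vspace{0.5em}
\noindent{\bf The Term $S^2$.} Give each data point of node~1 the loss $\sigma\max_l\chi_l$, with $K=\lfloor S^2/36\rfloor$. The instance is admissible with $\sigma_1=G_1=\sigma$. By \eqref{eq:gap}, the error is at least $3\sigma/(8\sqrt K)>\varepsilon$ when $|x_K|\le\delta/4$. Reaching level $K$ takes $K$ queries, so $Q^*\ge K$.

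\vspace{0.5em}
\noindent{\bf The Term $\Delta S$.} Let $K=\lfloor S/25\rfloor\ge2$, and choose two nodes at distance $\Delta$. All data points of one node own the odd pieces $\phi_l$, and all data points of the other own the even pieces. Each piece has coefficient $\sigma/(3\sqrt K)$.

Pieces of equal parity have orthogonal gradients of norm at most $\sqrt2$. Each loss is therefore $(\sqrt2\sigma/3)$-Lipschitz, and the instance is admissible. By \eqref{eq:gap}, the error is at least $\sigma/(12K)>\varepsilon$ when $|x_K|\le\delta/4$. Reaching level $K$ takes at least $(K-1)\Delta$ rounds, so $T^*\ge(K-1)\Delta$.

\vspace{0.5em}
\noindent{\bf The Term $N\Gamma$.} Set
\[
m=\min\Big\{n,\ \Big\lfloor\min\Big\{\frac X{33},\frac{S^2}{33^2}\Big\}\Big\rfloor\Big\},\qquad
H=\min\{G,\sigma\sqrt m\},\qquad Y=\frac{2H}\varepsilon=\min\{X,S\sqrt m\}.
\]
Then $m\ge1$ and $Y\ge33m$, so $K=\lfloor(Y/(33m))^{2/3}\rfloor\ge1$.

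At each node, form $m$ disjoint blocks of $\lfloor n/m\rfloor$ data points. Each block is a fraction $\theta\in[\frac1{2m},\frac1m]$ of its dataset. Choose $I_1,\dots,I_K$ independently and uniformly among the $Nm$ blocks, and give each piece $\phi_l$ the coefficient $H/(2K)$.

Suppose that node $i$ receives $k_i$ pieces. Its losses are Lipschitz with constant $G_i=k_iH/K$. By Minkowski's inequality, we may take $\mu_i=0$ and $\sigma_i=\sqrt\theta\,k_iH/K$. Thus $\sum_iG_i=H\le G$ and $\sum_i\sigma_i\le H/\sqrt m\le\sigma$. Moreover $F=\frac{\theta H}{2K}\sum_l\phi_l$. By \eqref{eq:gap}, when $|x_K|\le\delta/4$ the error is at least
\[
\frac H{16mK^{3/2}}=\frac{\varepsilon Y}{32mK^{3/2}}>\varepsilon .
\]

Call a level \emph{fast} if the ideal run enters it and leaves it within $Nm/8$ queries. Condition on the seed, the vectors, and $I_1,\dots,I_\ell$. Until level $\ell$ is left, the queries follow a sequence that does not depend on $I_{\ell+1}$. So level $\ell$ is fast with probability at most $1/8$.

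By Markov's inequality, fewer than $K/2$ levels are fast with probability at least $3/4$. In that case, reaching level $K$ takes more than $KNm/16$ queries. Lemma~\ref{lem:hide} therefore gives $Q^*\ge KNm/16$.

If $m=n$, this bound is $\Omega(N\min\{n^{1/3}X^{2/3},(nS)^{2/3}\})$. If $m<n$, it is at least $Nm/16=\Omega(N\min\{X,S^2\})$. In both cases $Q^*=\Omega(N\Gamma)$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{walk} G.~Ayache, V.~Dassari, and S.~El Rouayheb, ``Walk for learning: A random walk approach for federated learning from heterogeneous data,'' arXiv:2206.00737, 2022.

\bibitem{johansson} B.~Johansson, M.~Rabi, and M.~Johansson, ``A randomized incremental subgradient method for distributed optimization in networked systems,'' \emph{SIAM J. Optim.}, 2009.

\bibitem{duchi} J.~Duchi, A.~Agarwal, M.~Johansson, and M.~Jordan, ``Ergodic mirror descent,'' \emph{SIAM J. Optim.}, 2012.

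\bibitem{ayache} G.~Ayache and S.~El Rouayheb, ``Private weighted random walk stochastic gradient descent,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2021.

\bibitem{liu} Z.~Liu, M.~Dwyer, and S.~El Rouayheb, ``Decentralized learning via random walk with jumps,'' arXiv:2604.12260, 2026.

\bibitem{mao} X.~Mao, K.~Yuan, Y.~Hu, Y.~Gu, A.~Sayed, and W.~Yin, ``Walkman: A communication-efficient random-walk algorithm for decentralized optimization,'' \emph{IEEE Trans. Signal Process.}, 2020.

\bibitem{hendrikx} H.~Hendrikx, ``A principled framework for the design and analysis of token algorithms,'' in \emph{AISTATS}, 2023.

\bibitem{even} M.~Even, ``Stochastic gradient descent under Markovian sampling schemes,'' in \emph{ICML}, 2023.

\bibitem{zhaozhang} P.~Zhao and T.~Zhang, ``Stochastic optimization with importance sampling,'' arXiv:1401.2753, 2014.

\bibitem{namkoong} H.~Namkoong, A.~Sinha, S.~Yadlowsky, and J.~Duchi, ``Adaptive sampling probabilities for non-smooth optimization,'' in \emph{ICML}, 2017.

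\bibitem{salehi} F.~Salehi, L.~E. Celis, and P.~Thiran, ``Stochastic optimization with bandit sampling,'' arXiv preprint, 2017.

\bibitem{borsos} Z.~Borsos, A.~Krause, and K.~Y. Levy, ``Online variance reduction for stochastic optimization,'' in \emph{COLT}, 2018.

\bibitem{elhanchi} A.~El Hanchi and D.~Stephens, ``Adaptive importance sampling for finite-sum optimization and sampling with decreasing step-sizes,'' in \emph{NeurIPS}, 2020.

\bibitem{zhao} B.~Zhao, L.~Wang, Z.~Liu, Z.~Zhang, J.~Zhou, C.~Chen, and M.~Kolar, ``Adaptive client sampling in federated learning via online learning with bandit feedback,'' \emph{J. Mach. Learn. Res.}, 2025.

\bibitem{carmon21} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford, ``Thinking inside the ball: Near-optimal minimization of the maximal loss,'' in \emph{COLT}, 2021.

\bibitem{asi} H.~Asi, Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford, ``Stochastic bias-reduced gradient methods,'' in \emph{NeurIPS}, 2021.

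\bibitem{rudomanov} M.~Rudomanov, I.~Fomin, A.~Gasnikov, and F.~Stonyakin, ``Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions,'' arXiv:2611.04171, 2026.

\bibitem{nemirovski} A.~Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, 1994.

\bibitem{woodworth} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.

\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{NeurIPS}, 2018.

\bibitem{lan} G.~Lan, S.~Lee, and Y.~Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' \emph{Math. Program.}, 2020.

\bibitem{rakhlin} A.~Rakhlin and K.~Sridharan, ``Online learning with predictable sequences,'' in \emph{COLT}, 2013.

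\bibitem{cutkosky} A.~Cutkosky, ``Artificial constraints and hints for unbounded online learning,'' in \emph{COLT}, 2019.

\bibitem{bauschke} H.~Bauschke and P.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{grimmer} B.~Grimmer, ``Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity,'' \emph{SIAM J. Optim.}, 2019.

\bibitem{karampatziakis} N.~Karampatziakis and J.~Langford, ``Online importance weight aware updates,'' in \emph{UAI}, 2011.

\bibitem{carmon22} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford, ``Optimal and adaptive Monteiro--Svaiter acceleration,'' in \emph{NeurIPS}, 2022.

\end{thebibliography}

\end{document}
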